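# Asymptotic Sufficiency of Ranks in Nonparametric Regression, and White Noise on a Brownian Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Gaussian regression on one random covariate whose distribution is unknown, with a bounded loss that depends on the regression function through its version on the quantile scale. Let that function have Hölder smoothness $\alpha$ and let the design density have Hölder smoothness $s$. If $\alpha>\max\{1/2,(6s+1)/(6s+5)\}$, the responses listed in the order of the covariate are asymptotically sufficient, uniformly over the parameter space and over all such losses. If $s>1/2$ and $\alpha<(6s+1)/(6s+5)$, sufficiency fails to the largest possible extent. For $\alpha>1/2$ the ordered responses are asymptotically equivalent to white noise whose drift is read on a clock perturbed by a Brownian bridge. This experiment is asymptotically Gaussian when $\alpha>1$. When $1/2<\alpha\le1$ it is not equivalent to any sequence of Gaussian experiments, and partition functions of directed polymers arise as limits of its likelihood ratios.

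*Key words and phrases.* Le Cam distance, ranks, concomitants, unknown design density, directed polymer.

**Introduction.** Brown and Low (1996) showed that Gaussian regression can be replaced by white noise in every decision problem with bounded loss, provided the regression function has Hölder smoothness above $1/2$. Their last remark asks whether the covariate values may be discarded once they have been used to order the responses. For a known design distribution they give an example in which this loses information. Two questions remain. What is the limiting form of the ordered responses? And is anything lost when the design distribution is unknown, the case in which ranks are actually used?

Let $H$ be the design c.d.f. and let $g(t)=E(Y\mid X=H^{-1}(t))$. We consider losses that depend only on $g$. This covers:

1. Estimating $g$ itself, as in the fractile graphs of Mahalanobis (1960).
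2. Estimating quantities unaffected by a monotone change of the covariate, such as the maximum of the regression function, $\operatorname{Var}E(Y\mid X)$, or the mean response in the top decile of $X$.
3. Testing whether the regression function is constant, monotone or unimodal.

Suppose $g$ has smoothness $\alpha$ and the unknown design density has smoothness $s$. Put
$$\alpha_*(s)=\frac{6s+1}{6s+5}.$$
Theorem 5.1 shows that for $\alpha>\max\{1/2,\alpha_*(s)\}$ every procedure can be replaced by one based on the ordered responses. At each $g$, the risk of the replacement exceeds the worst risk of the original over $H$ by at most a uniform $o(1)$. The condition holds for every $s$ if $g$ is Lipschitz. It also holds whenever $\alpha>1/2$ and $s\le\alpha$. Theorem 6.1 shows that the threshold is sharp for every $s>1/2$. Below it there are problems whose average risk tends to $0$ with the full data and to $1$ with the ordered responses.

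In the range of sufficiency, the white noise counterpart of regression with an unknown design is
$$dZ_t=\sqrt n\,g\bigl(t+n^{-1/2}B(t)\bigr)\,dt+dW_t,$$
where $B$ is an unobserved Brownian bridge. For $\alpha>1/2$ this experiment is asymptotically Gaussian exactly when $\alpha>1$ (Theorem 4.2).

Here is an informal account of the threshold. A function of smoothness $\alpha<1$ can locate $B$ on about $b_n=n^{(1-\alpha)/(1+\alpha)}$ intervals, and on no finer scale. The covariates reveal the oscillations of $B$ at frequencies above $m=n^{1/(2s+1)}$, while slower oscillations are confounded with $H$. Removing the fast oscillations strengthens the signal on each interval by a factor of about $1+b_n/m$. The combined gain exceeds sampling fluctuations when $b_n^{3/2}>m$, that is, when $\alpha<\alpha_*(s)$. The main work is to show that no other use of the covariates does better.

The earlier results on efficiency of ranks that are known to us are local and concern Euclidean parameters. See Hájek and Šidák (1967), Bickel and Ritov (1997), Hallin and Werker (2003), Hoff, Niu and Wellner (2014), Segers, van den Akker and Werker (2014), and Hoff and Basu (2026). Hoff (2007) proves sufficiency of ranks in an invariance sense, for unrestricted marginals. A Hölder class of design densities is not invariant, so that argument does not apply here. The global equivalence theorems of Brown, Cai, Low and Zhang (2002) and Reiss (2008) keep the covariate values in the data. Sources of individual techniques are credited where they are used.

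Part 1 sets out the models. Part 2 treats, in turn, the ordered responses, sufficiency and its failure.

## Part 1. Background.

**1. Regression with an unknown design distribution.** The observations are i.i.d. pairs with
$$X_i\sim H,\qquad Y_i=g(H(X_i))+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The errors are standard normal and independent of the covariates, and $H$ has a density $h$ on $[0,1]$. Write $P_{g,H}$ for the law of the sample.

For $\beta>0$ let $r$ be the largest integer below $\beta$. Let $\|u\|_{(\beta)}$ be the maximum of the supremum norms of $u,\dots,u^{(r)}$ and the Hölder constant of order $\beta-r$ of $u^{(r)}$. For a fixed $C_0>0$ put
$$\Theta_\alpha=\{g:\|g\|_{(\alpha)}\le C_0\},\qquad \mathscr H_s=\{H:\|h-1\|_{(s)}\le1/2\}.$$
The class $\Theta_\alpha$ decreases with $\alpha$. Each $g$ is extended continuously to $\mathbb R$ by constants.

The *ordered responses* $Y_{[1]},\dots,Y_{[n]}$ are the responses listed by increasing $X$. The variables $U_i=H(X_i)$ are uniform, and $Y_{[i]}$ is $g(U_{(i)})$ plus independent standard normal noise. Hence the law $Q_g$ of the ordered responses does not depend on $H$.

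Constants $c,C$ never depend on $n$, $g$ or $H$. The norm $\|\cdot\|$ is the $L^2$ norm for functions and total variation for probability laws.

**2. White noise.** For a random element $\mu$ of $L^2[0,1]$, let $\mathcal N(\mu)$ be the law of the process $dZ_t=\mu(t)\,dt+dW_t$. Here $W$ is a Brownian motion independent of $\mu$, and $\mu$ is not observed. For any coupling of $\mu$ and $\mu'$,
$$\|\mathcal N(\mu)-\mathcal N(\mu')\|\le E\min(1,\|\mu-\mu'\|). \tag{2.1}$$
The *Brownian clock experiment* is
$$\mathcal N\bigl(\sqrt n\,g(t+n^{-1/2}B(t))\bigr),\qquad g\in\Theta_\alpha, \tag{2.2}$$
where $B$ is a Brownian bridge on $[0,1]$.

Fix a wavelet basis on $[0,1]$ with more than $s+1$ continuous derivatives [Cohen, Daubechies and Vial (1993)]. After an orthogonal change of its finitely many scaling functions, it consists of the constant $1$ and functions $\psi_\lambda$ with integral zero and levels $|\lambda|\ge0$.

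Each $\psi_\lambda$ is supported in an interval $I_\lambda$ of length at most $C2^{-|\lambda|}$. Level $j$ has at most $C2^j$ members, and a point lies in at most $C$ of their intervals. The function $\Psi_\lambda(t)=\int_0^t\psi_\lambda$ is also supported in $I_\lambda$, and
$$|\psi_\lambda^{(r)}|\le C2^{|\lambda|(r+1/2)}\quad(r\le s+1),\qquad|\Psi_\lambda|\le C2^{-|\lambda|/2}. \tag{2.3}$$
With i.i.d. standard normal $\xi_\lambda$, the series $\sum\xi_\lambda\Psi_\lambda$ is a Brownian bridge.

LEMMA 2.1. *There is an integer $j_1$ such that, for all $j\ge1$ and $t\in[2^{-j},1-2^{-j}]$, some $\lambda$ with $j\le|\lambda|\le j+j_1$ has $|\Psi_\lambda(t)|\ge c2^{-j/2}$.*

PROOF. The sum $\sum_{|\lambda|\ge j}\Psi_\lambda(t)^2$ is the squared distance from $1_{[0,t]}$ to its projection on the constants and the levels below $j$. By (2.3) that projection has derivative at most $C2^j$. It therefore misses the indicator by at least $1/4$ on an interval of length $c2^{-j}$ next to $t$, and the sum is at least $c2^{-j}$. Levels above $j+j_1$ contribute at most $C2^{-j-j_1}$. Each remaining level has boundedly many nonzero terms. □

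**3. Statistical equivalence and sufficiency.** Two sequences of experiments with the same parameter space are *asymptotically equivalent* if each can be mapped to the other by Markov kernels with total variation error tending to zero uniformly in the parameter [Le Cam (1986)].

Let $L(g,a)\in[0,1]$ be a loss on a standard Borel action space. Write $R(\delta,g,H)$ for the risk of a randomized procedure $\delta$ based on (1.1). Write $R(\gamma,g)$ for the risk of a randomized procedure $\gamma$ based on the ordered responses. The cost of discarding the covariate values is
$$D_n=\sup_{L,\delta}\ \inf_\gamma\ \sup_{g\in\Theta_\alpha}\Bigl[R(\gamma,g)-\sup_{H\in\mathscr H_s}R(\delta,g,H)\Bigr]\in[0,1]. \tag{3.1}$$
The ordered responses are *asymptotically sufficient* if $D_n\to0$. The comparison is made at every $g$, and a supremum is taken only over the nuisance parameter.

## Part 2. Equivalence results.

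**4. The ordered responses.** Put $q_n(t)=U_{(\lceil nt\rceil)}$. By Csörgő and Révész (1978), the $U_i$ and a Brownian bridge $B$ can be coupled so that
$$\sup_t|\sqrt n\,(q_n(t)-t)-B(t)|=O_P(n^{-1/2}\log n). \tag{4.1}$$

THEOREM 4.1. *For $\alpha>1/2$ the experiment $\{Q_g:g\in\Theta_\alpha\}$ is asymptotically equivalent to (2.2).*

PROOF. Construct a process whose increment over $((i-1)/n,i/n]$ is $Y_{[i]}/\sqrt n$, filling in the intervals with independent Brownian bridges. It has law $\mathcal N(\sqrt n\,g\circ q_n)$, and the responses can be read back from it. We may assume $\alpha\le1$. By (4.1) its drift is within $O_P(n^{1/2-\alpha}\log^\alpha n)$ of the drift in (2.2), uniformly in $g$. Apply (2.1). □

The same bound controls the mean total variation error conditionally on $(U,B)$. Section 6 uses this form.

Call an experiment *Gaussian* if it consists of Gaussian measures, with means and covariances that may both depend on the parameter.

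THEOREM 4.2. (i) *For $\alpha>1$, (2.2) is asymptotically equivalent to the Gaussian experiment $\mathcal N(\sqrt n\,g+g'B)$, $g\in\Theta_\alpha$.*

(ii) *Let $F$ be Lipschitz with period $1$, and put $g_n(t)=n^{-1/2}F(\sqrt n\,t)$ on $[0,1]$. Under $g=0$, the likelihood ratio of $g_n$ to $0$ in (2.2) converges in law to*
$$\ell=E_B\exp\Bigl(\iint F(x+B(t))\,\mathcal W(dt,dx)-\tfrac12\|F\|^2\Bigr), \tag{4.2}$$
*where $\mathcal W$ is white noise on $[0,1]^2$.*

(iii) *For $1/2<\alpha\le1$, (2.2) is not asymptotically equivalent to any sequence of Gaussian experiments.*

PROOF. (i) Assume $\alpha\le2$. Use Taylor's formula when $t$ is farther than $n^{-1/2}\|B\|_\infty$ from the endpoints, and the Lipschitz bound otherwise. The squared distance between the two drifts is at most $Cn^{1-\alpha}\|B\|_\infty^{2\alpha}+Cn^{-1/2}\|B\|_\infty^3$. Apply (2.1).

(ii) Given $B$, the drift is bounded, and it equals $F(\sqrt n\,t+B(t))$ outside a set of vanishing length. For continuous paths $B_1,B_2$, periodic averaging shows that the inner product of the corresponding drifts tends to
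$$\int_0^1A(B_1(t)-B_2(t))\,dt,\qquad A(y)=\int_0^1F(x)F(x+y)\,dx.$$
This is the covariance of the corresponding integrals in (4.2). In both likelihood ratios, replace $E_B$ by an average over $r$ independent bridges. The mean squared error is at most $\exp(\|F\|_\infty^2)/r$. For fixed $r$ the averages converge in law, by convergence of the Gaussian covariances. Let $r\to\infty$.

(iii) Take $F$ nonconstant and small enough that $g_n\in\Theta_\alpha$. If equivalent Gaussian experiments existed, their likelihood ratios for the pair $(0,g_n)$ would also converge in law to $\ell>0$ [Le Cam (1986)].

The log likelihood ratio of two nonsingular Gaussian measures has the form $a_0+\sum_j\{a_j(\xi_j^2-1)+a_j'\xi_j\}$. Laws of this form are closed under weak convergence [Arcones (1999)], so $\log\ell$ has this form too. Jensen's inequality gives $E\ell^p<\infty$ for every real $p$, which forces $a_j=0$ for $j\ge1$. Thus $\ell$ is lognormal with mean one, and $E\ell^r=(E\ell^2)^{r(r-1)/2}$.

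On the other hand,
$$E\ell^r=E\exp\sum_{i<j\le r}\int_0^1A(B_i(t)-B_j(t))\,dt.$$
Confining all $r$ bridges to a thin tube costs a probability that is only exponentially small in $r$. Hence $2r^{-2}\log E\ell^r\to A(0)$. But $\log E\ell^2<A(0)$ because $F$ is not constant. This is a contradiction. □

REMARK 4.1. The centered process in (i) is the weak limit found by Bhattacharya (1976) for partial sums of ordered responses. The term $g'B$ accounts for the loss of information noticed by Brown and Low. Expression (4.2) is the partition function of a directed polymer in a Gaussian environment [see Comets (2017)]. Kim and Lamacraft (2024) connect such partition functions with inference about a hidden random walk.

**5. Sufficiency.**

THEOREM 5.1. *Let $s>0$ and $\alpha>\max\{1/2,\alpha_*(s)\}$. There are priors $\Pi_n$ on $\mathscr H_s$ and Markov kernels $\mathcal K_n$ such that*
$$\sup_{g\in\Theta_\alpha}\Bigl\|\mathcal K_nQ_g-\int P_{g,H}\,\Pi_n(dH)\Bigr\|\to0. \tag{5.1}$$
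*Consequently $D_n\to0$.*

By monotonicity of $\Theta_\alpha$ we may assume $\alpha<1$. Put $b_n=n^{(1-\alpha)/(1+\alpha)}$. The hypothesis says exactly that, for some $\epsilon>0$ and all large $n$, there is $m=2^J$ with
$$b_n^{3/2}n^{\epsilon}\le m\le n^{-\epsilon}\min\{n^{1/2},n^{1/(2s+1)}\}. \tag{5.2}$$
Define
$$\sigma_\lambda^2=\frac{1\{|\lambda|\le J\}}{1+2^{|\lambda|}/m},\qquad\Gamma=\sum_\lambda\sigma_\lambda\xi_\lambda\Psi_\lambda. \tag{5.3}$$
The process $\Gamma$ will describe the uncertainty about $H$ that remains after the covariates are seen.

Let $\mathscr F_n$ consist of the measurable $F$ on $[0,1]\times\mathbb R$ with $F(\cdot,0)\in L^2$ and
$$|F(t,y)-F(t,y')|\le\Lambda|y-y'|^\alpha,\qquad\Lambda=2C_0n^{(1-\alpha)/2}.$$
Thus $\Lambda^2=4C_0^2b_n^{1+\alpha}$. Write $\mathcal N(F,\Gamma)$ for $\mathcal N(F(t,\Gamma(t)))$.

Three lemmas are needed. The first is the central one. It compares two mixtures whose drifts need not be close under the obvious coupling.

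LEMMA 5.1. $\sup_{F\in\mathscr F_n}\|\mathcal N(F,\Gamma)-\mathcal N(F,B)\|\to0$.

PROOF. Put $\nu=\epsilon/5$ and $b=\lceil b_nn^\nu\rceil$. Choose $j_2$ with $2^{j_2}\asymp b$ so that $2^{-j_2}$, and the lengths of all $I_\lambda$ with $|\lambda|\ge j_2$, are at most $1/(8b)$.

We raise the variances $\sigma_\lambda^2$ to $1$ in four groups. Raising a group amounts to adding an independent centered Gaussian process $A$. Since $1-\sigma_\lambda^2\le\min(1,2^{|\lambda|}/m)$,
$$\operatorname{Var}A(t)\le v:=Cm^{-1}\log n. \tag{5.4}$$

*Step 1. Reduction to blocks.* The first group is $|\lambda|<j_2$. The squared total variation distance between the two laws of these coefficients is at most $C\sum(1-\sigma_\lambda^2)^2\le Cb^3/m^2\to0$.

The second group consists of the other $\lambda$ for which $I_\lambda$ comes within $1/b$ of $0$ or $1$. Here the expected squared change of drift is at most $C\Lambda^2v^\alpha/b\to0$, and (2.1) applies.

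Consider two systems of *blocks*: the intervals $[i/b,(i+1)/b]$, and their translates by $1/(2b)$ that lie in $[0,1]$. The *core* of a block is the set of its points at distance at least $1/(8b)$ from its ends. Every remaining $I_\lambda$ lies in a core of one of the systems. This defines the third and fourth groups, which are treated alike.

Call $\lambda$ *free* if $|\lambda|\ge j_2$ and $I_\lambda$ lies in a block of the system being treated. Condition on the other coefficients and absorb their contribution into $F$, which stays in $\mathscr F_n$. The two laws are now products over blocks. Subtract the known drift $F(t,0)$, and let $\Gamma_0$ be the sum of the free terms before their variances are raised.

With probability tending to one, $\Gamma_0$ and $\Gamma_0+A$ are bounded by $b^{-1/2}\log n$. We may therefore truncate the second argument of $F$ at that value. Then, for large $n$,
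$$|F|\le M:=\Lambda(b^{-1/2}\log n)^\alpha,\qquad M^2/b\le n^{-\nu}. \tag{5.5}$$
It suffices to show that the squared Hellinger distance on each block $I$ is $o(1/b)$, uniformly in $F$.

*Step 2. Reduction to moments.* Let $\ell$ and $\tilde\ell$ be the densities of the two laws on $I$ with respect to pure noise. By Jensen's inequality, $\log\ell$ is at least a centered normal variable of variance at most $n^{-\nu}$, minus $n^{-\nu}/2$. Thus $P_0(\ell<1/2)\le\exp(-cn^\nu)$. Both densities have bounded second moments. Hence the squared Hellinger distance is at most $2E_0(\ell-\tilde\ell)^2+O(n^{-2})$.

The Wiener chaos expansion gives
$$E_0(\ell-\tilde\ell)^2=\sum_{r\ge1}\frac1{r!}\int_{I^r}\Delta_r^2,$$
where
$$\Delta_r(t_1,\dots,t_r)=E\prod_{a=1}^rF(t_a,\Gamma_0(t_a)+A(t_a))-E\prod_{a=1}^rF(t_a,\Gamma_0(t_a)).$$
By (5.5) the terms with $r>2/\nu$ total $O(n^{-2})$. For each of the finitely many other $r$ we shall prove
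$$\|\Delta_r\|_{L^2(I^r)}\le Cvbn^\nu+O(n^{-1}). \tag{5.6}$$
This is enough, because $b(vbn^\nu)^2\le Cn^{-\epsilon}\log^2n$ by (5.2).

*Step 3. Decomposition by frequency.* Fix a smooth even function that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Let $u^K$ be the result of applying its dilate by $K$ as a Fourier multiplier to $u$. For $F_a=F(t_a,\cdot)$,
$$|F_a^K|\le CM,\qquad|F_a-F_a^K|\le C\Lambda K^{-\alpha},$$
and the spectrum of $F_a^{2K}-F_a^K$ lies in $\{K/2\le|\omega|\le2K\}$.

Fix $t_1,\dots,t_r$, and let $S$ be the set of indices with $t_a$ in the core. Then $A(t_a)=0$ for $a\notin S$. For a bounded $\Phi$ on $\mathbb R^r$ write
$$\mathcal D\Phi=E\Phi\bigl((\Gamma_0(t_a)+A(t_a))_a\bigr)-E\Phi\bigl((\Gamma_0(t_a))_a\bigr).$$
Suppose the spectrum of $\Phi$ lies in $[-2K,2K]$ in each variable $a\in S$. Bernstein's inequality for derivatives, Taylor's formula and (5.4) give
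$$|\mathcal D\Phi|\le C\min(1,K^2v)\|\Phi\|_\infty. \tag{5.7}$$
The linear term vanishes because $A$ is centered and independent of $\Gamma_0$.

Put $K_0^2=bn^\nu$. Telescoping gives
$$\prod_aF_a=\Phi_0+\sum_{K=K_0,2K_0,4K_0,\dots}\ \sum_{a\in S}\Phi_{K,a}.$$
The factors outside $S$ are unchanged in every term. In $\Phi_0$ the factors in $S$ are $F_a^{K_0}$. In $\Phi_{K,a}$ factor $a$ is $F_a^{2K}-F_a^K$, and each other factor $a'\in S$ is $F_{a'}^K$ or $F_{a'}^{2K}$. By (5.5) and (5.7), $\mathcal D\Phi_0$ has $L^2(I^r)$ norm at most $Cvbn^\nu$.

*Step 4. A high frequency survives only next to another one.* Given $K$, choose $j\in[j_2,J-j_1]$ with $2^j\asymp\min(K^2n^{-\nu},m)$. Lemma 2.1 supplies $\lambda$ with
$$|\Psi_\lambda(t_a)|\ge c2^{-j/2},\qquad\|\Psi_\lambda\|_\infty\le C2^{-j/2}.$$
This $\lambda$ is free because $t_a$ is in the core. Its coefficient has variance at least $1/2$ because $|\lambda|\le J$.

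Call $a'\ne a$ a *neighbor* if $t_{a'}\in I_\lambda$. Form $\Phi'$ from $\Phi_{K,a}$ by replacing each neighbor's factor $u$ with $u^{c_1K}$, where $c_1$ is a small constant. Regard $\Phi'$ as a function of $\xi_\lambda$ alone. Only factor $a$ and its neighbors vary. If $c_1$ is small enough, the neighbors cannot cancel the frequency of factor $a$, and the spectrum avoids $(-cK2^{-j/2},cK2^{-j/2})$.

A bounded function $u$ whose spectrum avoids $(-\rho,\rho)$ is the $p$th derivative of a function bounded by $C_p\rho^{-p}\|u\|_\infty$. Gaussian integration by parts therefore gives, for every $p$,
$$|\mathcal D\Phi'|\le C_pM^r(K^22^{-j})^{-p}.$$
Since $K^22^{-j}\ge c\max(n^\nu,K^2/m)$, these terms contribute $O(n^{-1})$ in total to (5.6).

The remainder $\Phi_{K,a}-\Phi'$ is zero if there are no neighbors. Otherwise it is bounded by $C\Lambda^2K^{-2\alpha}M^{r-2}$, and (5.7) applies to it. A neighbor requires $|t_a-t_{a'}|\le C2^{-j}$. So the contribution of the remainder to the $L^2(I^r)$ norm is at most
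$$C\min(1,K^2v)\,\Lambda^2K^{-2\alpha}(2^{-j}/b)^{1/2}\le Cv\Lambda^2n^{\nu/2}b^{-1/2}K^{1-2\alpha}.$$
To check the inequality, use $2^{-j}\le Cn^\nu K^{-2}$ when $K^2\le mn^\nu$. For larger $K$ use $2^{-j}\le C/m$ and $m^{-1/2}\le CvK$.

Since $\alpha>1/2$, the sum over $K$ is geometric. It is at most $Cv\Lambda^2n^{\nu/2}b^{-\alpha}\le Cvbn^{\nu/2}$. This proves (5.6). □

Put $\tau=C(m/n)^{1/2}\log^2n$. By (5.2), $m\tau^2\to0$.

LEMMA 5.2. *Uniformly over $F\in\mathscr F_n$ and over c.d.f.'s $\hat H$ on $[0,1]$ whose density satisfies $\|\hat h-1\|_\infty\le\tau$,*
$$\|\mathcal N(F,B\circ\hat H)-\mathcal N(F,B)\|\to0.$$

PROOF. The variance of $\int u\,d(B\circ\hat H)$ is $\min_a\int(u-a)^2\hat h$. Hence $B\circ\hat H=\sum\zeta_\lambda\Psi_\lambda$, where the covariance of the Gaussian sequence $\zeta$ is within $\tau$ of the identity in operator norm.

Split $\zeta$ into the levels up to $J$ and those above $J$. Gaussian regression gives
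$$\zeta^{\rm hi}=T_1\zeta^{\rm lo}+(I+T_2)\xi^{\rm hi},$$
where $T_1,T_2$ have norm at most $C\tau$, and $\xi^{\rm hi}$ is standard normal and independent of $\zeta^{\rm lo}$. Replacing $\zeta^{\rm lo}$ by a standard normal vector $\xi^{\rm lo}$ costs $C\sqrt m\,\tau$ in total variation.

The resulting process differs from $\sum\xi_\lambda\Psi_\lambda$ by a centered Gaussian process with pointwise variance at most
$$C\tau^2\sum_{|\lambda|>J}\Psi_\lambda(t)^2\le C\tau^2/m.$$
The expected squared change of drift is thus at most $C\Lambda^2(\tau^2/m)^\alpha\le Cn^{1-2\alpha}\log^4n$. Apply (2.1). □

The next lemma is a version, conditional on the design, of the multiresolution constructions of Brown, Cai, Low and Zhang (2002) and Reiss (2008).

LEMMA 5.3. *Suppose that $t_1,\dots,t_n\in[0,1]$ satisfy, for every interval $I\subset[0,1]$,*
$$\bigl|\#\{i:t_i\in I\}-n|I|\bigr|\le C(\sqrt{n|I|}+1)\log n. \tag{5.8}$$
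*There is a kernel, measurable in the design, that maps $\mathcal N(\sqrt n\,G)$ to within $o(1)$ of the law of $(G(t_i)+\varepsilon_i)_{i\le n}$. The error is uniform over such designs and over $\|G\|_{(\alpha)}\le2C_0$.*

PROOF. Fix $\beta\in(1/2,\alpha)$. Let $N$ be a power of two of order $n^p$, where $1/(2\beta)<p<1$.

For each dyadic interval $I$ with $|I|>1/N$, let $e_I\in\mathbb R^n$ be the empirical Haar vector. It has norm one and sum zero, is constant on the design points in each half of $I$, is positive on the left half, and vanishes elsewhere. Include also the constant unit vector. Given an observation from $\mathcal N(\sqrt n\,u)$, use its Haar coefficients as coordinates along these vectors. Add standard normal noise on their orthogonal complement. The output has identity covariance.

Let $\bar u$ be the step function of averages of $u$ on $N$ equal cells. Let $a_I$ and $\bar a_I$ be the Lebesgue mean and the design mean of $\bar u$ on $I$. By (5.8), the fraction of the points of $I$ that lie in its left half is $1/2+O((n|I|)^{-1/2}\log n)$. Recursion upward from the cells gives
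$$|\bar a_I-a_I|\le C\|u\|_{(\beta)}n^{-1/2}\log n\sum_{2^{-l}\le|I|}2^{l(1/2-\beta)}\le C\|u\|_{(\beta)}n^{-1/2}|I|^{\beta-1/2}\log n.$$
If the halves $I_0,I_1$ contain $n_0,n_1$ points, the coefficients along $e_I$ of the output mean and of $(\bar u(t_i))$ are
$$\tfrac12\sqrt{n|I|}\,(a_{I_0}-a_{I_1})\qquad\text{and}\qquad\sqrt{\frac{n_0n_1}{n_0+n_1}}\,(\bar a_{I_0}-\bar a_{I_1}).$$
They differ by at most $C\|u\|_{(\beta)}|I|^\beta\log n$. The coefficients of the constant vector differ by at most $C\|u\|_{(\beta)}\log n$. Since $\sum_I|I|^{2\beta}<\infty$ and $nN^{-2\beta}\to0$, the output mean is within $C\|u\|_{(\beta)}\log n$ of $(u(t_i))$ in Euclidean norm.

Now split the observation of $\mathcal N(\sqrt n\,G)$ into independent ones with sample sizes $n^{1/4}$ and $n-n^{1/4}$. From the first, form a kernel estimate and project it on the Hölder ball, obtaining $\hat G$ with $\|\hat G-G\|_\infty=O_P(n^{-c})$. Interpolation gives the same bound in $\|\cdot\|_{(\beta)}$, with a smaller $c$.

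Subtract the drift of $\hat G$ from the second observation. Apply the map above with $u=(1-n^{-3/4})^{1/2}(G-\hat G)$, and add $(\hat G(t_i))$. The error in the mean is $O_P(n^{-c}\log n+n^{-1/4})$. □

PROOF OF THEOREM 5.1. *The prior.* Put
$$h_\theta=1+\sum_{|\lambda|\le J}\theta_\lambda\psi_\lambda,\qquad v_\lambda=m2^{-|\lambda|}/n.$$
Take the $\theta_\lambda$ independent $N(0,v_\lambda)$, conditioned on the box $|\theta_\lambda|\le\sqrt{v_\lambda}\log n$. On this box, (2.3) and (5.2) give
$$\|h_\theta-1\|_\infty\le\tau,\qquad\|h_\theta-1\|_{(s)}\le Cm^s(m/n)^{1/2}\log n\to0.$$
For large $n$ this defines a prior $\Pi_n$ on $\mathscr H_s$.

*The posterior given the covariates.* Put $\hat\theta_\lambda=\sigma_\lambda^2n^{-1}\sum_i\psi_\lambda(X_i)$, and let $\mu_X$ be the product of the laws $N(\hat\theta_\lambda,\sigma_\lambda^2/n)$. Inside the box, the log density of the posterior with respect to $\mu_X$ has partial derivatives
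$$\sum_{i=1}^n\bigl[\psi_\lambda(X_i)\{1/h_\theta(X_i)-1\}+\theta_\lambda\bigr].$$
Given $\theta$, the summands are i.i.d. with mean zero and variance at most $2\tau^2$.

The restriction of $\mu_X$ to the box has a potential with Hessian at least $nI$. It therefore satisfies the logarithmic Sobolev inequality
$$\mathrm{KL}(\pi\,|\,\mu)\le(2n)^{-1}E_\pi|\nabla\log(d\pi/d\mu)|^2$$
[Bakry, Gentil and Ledoux (2014)]. Kasprzak, Giordano and Broderick (2022) use this inequality in a similar way for Laplace approximations. It shows that the expected divergence of the posterior from the restricted law is at most $Cm\tau^2\to0$.

By Bernstein's tail inequality and $v_\lambda\ge1/n$, with probability tending to one $\hat\theta$ lies in the box of half the size. Then $\mu_X$ gives the full box mass $1-o(1)$. Thus the posterior is within $o(1)$ of $\mu_X$ in expected total variation.

Let $\hat H$ be the c.d.f. with density $\hat h=h_{\hat\theta}$, defined when $\hat\theta$ is in the box. Under $\mu_X$ we have $H=\hat H+n^{-1/2}\Gamma$. Uniformly in $g$, the mixture in (5.1) is therefore within $o(1)$ of the following law. Draw $X=(X_1,\dots,X_n)$ from its marginal law, draw $\Gamma$ independently, and put
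$$Y_i=G(t_i)+\varepsilon_i,\qquad t_i=\hat H(X_i),\qquad G(t)=g\bigl(t+n^{-1/2}\Gamma(\hat H^{-1}(t))\bigr). \tag{5.9}$$

The points $t_i$ satisfy (5.8) with probability tending to one. Indeed, Bernstein's inequality and a union bound give (5.8) for the uniform variables $H(X_i)$. Also $\max|\theta_\lambda-\hat\theta_\lambda|\le n^{-1/2}\log n$ with probability tending to one. In that event, for every interval $I$,
$$|H(I)-\hat H(I)|\le\frac{C\log n}{\sqrt n}\sum_j\min(2^{j/2}|I|,2^{-j/2})\le C\sqrt{|I|/n}\,\log n.$$
Since $H(I)\asymp\hat H(I)\asymp|I|$, the bound transfers to the $t_i$. Moreover $\|\Gamma'\|_\infty=O_P(\sqrt m\log n)=o_P(\sqrt n)$. Hence $\|G\|_{(\alpha)}\le2C_0$ with probability tending to one.

*The kernel.* Draw $X$ from its marginal law, which does not involve $g$. Independently, convert the ordered responses to a process $Z$ as in Theorem 4.1. Up to an error $o(1)$, $Z$ has the law (2.2).

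Given $X$, the invertible transformation $d\tilde Z_x=\hat h(x)^{-1/2}\,dZ_{\hat H(x)}$ takes (2.2) to $\mathcal N(F,B\circ\hat H)$, where
$$F(x,y)=\sqrt{n\hat h(x)}\;g(\hat H(x)+n^{-1/2}y)\in\mathscr F_n.$$
By Lemmas 5.2 and 5.1, this law is within $o(1)$ of $\mathcal N(F,\Gamma)$. Transforming back, the law of $Z$ given $X$ is within $o(1)$ of $\mathcal N(\sqrt n\,G)$, with $G$ as in (5.9).

Apply Lemma 5.3 at the points $t_i$, and report the output together with $X$. On the exceptional events, report anything. The result has the law (5.9) up to a uniform $o(1)$, which proves (5.1).

Finally, given $\delta$, let $\gamma$ apply $\delta$ to the output of $\mathcal K_n$. Then $R(\gamma,g)\le\int R(\delta,g,H)\,\Pi_n(dH)+o(1)$, uniformly in $g$, $L$ and $\delta$. Hence $D_n\to0$. □

Combining Theorems 4.1 and 5.1 gives the correspondence with white noise.

COROLLARY 5.1. *Assume the conditions of Theorem 5.1, and let the losses $L_n(g,a)$ take values in $[0,1]$. Each procedure $\delta_n$ for (1.1) yields a procedure for (2.2) whose risk at $g$ is at most $\sup_{H\in\mathscr H_s}R(\delta_n,g,H)+o(1)$. Each procedure for (2.2) yields a procedure based on the ordered responses whose risk differs from it by $o(1)$ for every $H$. Both errors are uniform in $g\in\Theta_\alpha$. In particular, the two minimax risks differ by $o(1)$.*

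**6. Failure of sufficiency.**

THEOREM 6.1. *Let $s>1/2$ and $0<\alpha<\alpha_*(s)$. Then $D_n\to1$.*

As in Brown and Zhang (1998), the proof accumulates a small advantage over many binary decisions. Here the advantage arises because the covariates allow the signal to be amplified.

PROOF. Since $\alpha_*(s)>1/2$ and $\Theta_\alpha$ decreases with $\alpha$, we may assume $\alpha>1/2$. Then, for some $c>0$,
$$b_n\le n^{1/3-c},\qquad n^{1/(2s+1)}\le b_n^{3/2}n^{-c}.$$
Let $b$ be an even integer with $b\sim c_0b_n$, where $c_0$ is small. Put
$$k=\sqrt{nb},\qquad\kappa=\sqrt b,\qquad m=\lfloor b^{3/2}n^{-\epsilon}\rfloor,\qquad m_1=\lfloor b^{3/2}n^{-2\epsilon}\rfloor.$$
Choose $\epsilon>0$ so small that, for large $n$,
$$b\le m_1,\qquad b^4/m_1^3\to0,\qquad n^{1/(4s+2)}\log^2n\le n^{-3\epsilon}\sqrt m. \tag{6.1}$$

Write the bridge as $B=\beta-\beta(0)$, where
$$\beta(t)=\sum_{j\ge1}\frac{\xi_j\cos2\pi jt+\xi_j'\sin2\pi jt}{\sqrt2\,\pi j}.$$
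Split $\beta=\beta_1+\beta_2+\beta_3$ according to $j\le m_1$, $m_1<j\le m$ and $j>m$. The three parts are independent and stationary. Let $w_2,w_3$ be the variances of the last two, and put $\eta=bw_3/2$. Then $\eta\asymp b/m$, so
$$\eta\to0,\qquad\eta\sqrt b\to\infty. \tag{6.2}$$

*Step 1. A family of signals.* Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$. For $0<\rho\le1$, bits $\omega_j\in\{0,1\}$ and phases $\phi_j$, put
$$S(t)=\rho\sqrt b\sum_{j=0}^{b/2-1}\omega_je^{i\phi_j}\chi(bt-j),\qquad g(t)=\sqrt{2/n}\,\operatorname{Re}\{S(t)e^{ikt}\}.$$
Then $\|g\|_{(\alpha)}\le Ck^\alpha\sqrt{b/n}\le C_0$ if $c_0$ is small. Give the bits and phases independent uniform priors.

Let $V_\rho$ be the experiment
$$dV_t=S(t)e^{i\kappa B(t)}\,dt+dW_t^{\mathbb C}, \tag{6.3}$$
where $W^{\mathbb C}$ has independent standard real and imaginary parts. On our family, (2.2) is asymptotically equivalent to $V_\rho$.

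To see this, cut $[0,1]$ into periods of length $2\pi/k$. Let $\bar S$ be $Se^{i\kappa B}$ frozen at the left end of each period. It vanishes on the last, incomplete period. The drifts in (2.2) and (6.3) differ from $\sqrt2\operatorname{Re}(\bar Se^{ikt})$ and $\bar S$, respectively, by mean square at most
$$C(b^3/n+b^2/k)\to0.$$
The map $z\mapsto\sqrt2\operatorname{Re}(ze^{ikt})$ is a real linear isometry on such step functions. Transferring coordinates through it, and adding fresh noise on the complement, gives kernels in both directions. Their errors are also small in mean conditionally on $B$.

*Step 2. The decision problem.* Let $p(\rho)$ be the Bayes probability of correctly guessing a uniform bit $\omega$ from
$$\rho\omega\chi(u)e^{i(\phi+W'_u)}\,du+dW_u^{\mathbb C},\qquad0\le u\le1.$$
Here $\phi$ is uniform and $W'$ is an unobserved Brownian motion. We have $p(\rho)\to1/2$ as $\rho\to0$. Also $p(1)>1/2$, since the total increment has different second moments under the two values of $\omega$. Telescoping along $1,e^{-\eta},e^{-2\eta},\dots$ for $O(1/\eta)$ steps gives a $\rho=\rho_n\le e^{-\eta}$ with
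$$p(e^\eta\rho)-p(\rho)\ge c\eta.$$

Use this $\rho$ to define the family. An action is a guess of all $b/2$ bits. The loss is $0$ if the proportion of correct guesses is at least $\{p(\rho)+p(e^\eta\rho)\}/2$, and $1$ otherwise. Outside the family put the loss equal to $0$.

Suppose first that $B$ in (6.3) is replaced by Brownian motion. By scaling and the independence of the phases, the blocks are independent copies of the problem defining $p$. Given the data, the bits are independent. So for any procedure, the number of correct guesses is stochastically at most binomial with parameters $b/2$ and $p(\rho)$. By (6.2), every procedure in $V_\rho$ has Bayes risk tending to one, uniformly over procedures. Likewise, the coordinatewise Bayes rule in $V_{e^\eta\rho}$ has Bayes risk tending to zero.

Both conclusions hold for the bridge too, because its law on $[0,1/2]$ has density at most $\sqrt2$ with respect to Wiener measure. By Theorem 4.1 and Step 1, all procedures based on the ordered responses have Bayes risk tending to one. It remains to imitate $V_{e^\eta\rho}$ from the full data.

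*Step 3. Fast phase noise only attenuates.* Put $T=Se^{i\kappa\beta_1}$. Let $A$ be $\beta_2$ or $\beta_2+\beta_3$, with variance $w$. We claim that, conditionally on $T$, the complex white noise laws with drifts
$$Te^{i\kappa A}\qquad\text{and}\qquad e^{-bw/2}T \tag{6.4}$$
are within $o(1)$ of each other.

Their chi-squared divergence is $E\exp\langle D,D'\rangle-1$. Here $D,D'$ are independent copies of the difference of the drifts, built from $A,A'$, and the inner product is real. Given $D'$, the variable $\langle D,D'\rangle$ is centered. As a function of the Gaussian coefficients of $A$ it is Lipschitz, with constant at most $Cb\,m_1^{-1}\|D'\|$. Also $\|D'\|^2\le Cb^2(\|A'\|^2+1/m_1)$. Gaussian concentration gives
$$E\exp\langle D,D'\rangle\le E\exp\{Cb^4m_1^{-2}(\|A'\|^2+1/m_1)\}\le\exp(Cb^4/m_1^3).$$
The last step uses $\|A'\|^2\le C\sum_{j>m_1}(\xi_j^2+\xi_j'^2)/j^2$ in distribution. The claim follows from (6.1).

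Averaging over the phases removes the constant $\beta(0)$ from any of these models. Let $V^*$ be the model with drift $e^{-bw_2/2}T$. By (6.4) and the definition of $\eta$, both $V_{e^\eta\rho}$ and the model with drift $Te^{i\kappa\beta_2}$ are within $o(1)$ of $V^*$, jointly with the bits.

*Step 4. The covariates reveal $\beta_3$.* A wavelet projection estimator $\hat h$ satisfies $\int\hat h=1$ and
$$\|\hat h-h\|_\infty\le r_n:=n^{-s/(2s+1)}\log n$$
with probability tending to one, uniformly over $\mathscr H_s$ [Giné and Nickl (2016), Section 5.1]. Let $\hat H$ be its integral, and form the observable function
$$u(t)=\sqrt n\,\{\hat H(X_{(\lceil nt\rceil)})-t\}.$$
The function $e=(\hat H-H)\circ H^{-1}$ vanishes at $0$ and $1$ and has Lipschitz constant at most $2r_n$. By (4.1), in supremum norm,
$$u=B+\sqrt n\,e+O_P(r_n).$$

Let $\hat\beta$ be $u$ minus its Fourier partial sum of order $m$, and put $\mathcal E=\beta_3-\hat\beta$. Then $\mathcal E$ has no frequencies $|j|\le m$. Jackson's inequality, the logarithmic bound on Lebesgue constants, $m\le\sqrt n$ and (6.1) give
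$$\|\mathcal E\|_\infty=O_P(m^{-1}\sqrt n\,r_n\log n)=O_P(n^{-3\epsilon}m^{-1/2}). \tag{6.5}$$

Construct $V$ from the ordered responses by Theorem 4.1 and Step 1. Multiply $dV_t$ by $e^{-i\kappa\hat\beta(t)}$. Conditionally on $(U,B)$, this leaves the noise law unchanged. The drift becomes
$$e^{-i\kappa\beta(0)}\,Te^{i\kappa(\beta_2+\mathcal E)}.$$
Now apply the projection $\mathsf P$ on the Fourier frequencies $|j|\le m/2$. We show that this removes the effect of $\mathcal E$.

The function $T$ is smooth and periodic. For each fixed $r\ge1$, with probability tending to one, $\|\beta_1^{(r)}\|_\infty\le m_1^{r-1/2}\log n$. Since $b\le m_1$, it follows that $\|T^{(r)}\|_\infty\le C_r\sqrt b\,(m_1\log n)^r$. As $m/m_1\sim n^\epsilon$, taking $r$ large gives
$$\|T-\mathsf PT\|_\infty=o_P(n^{-2}). \tag{6.6}$$
The product $(\mathsf PT)\mathcal E$ has no frequencies $|j|\le m/2$. Hence $\kappa\|\mathsf P(T\mathcal E)\|=o_P(1)$. Furthermore,
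$$|e^{i\kappa\beta_2}(e^{i\kappa\mathcal E}-1)-i\kappa\mathcal E|\le b(|\beta_2||\mathcal E|+\mathcal E^2),$$
and $\|\beta_2\|=O_P(m_1^{-1/2})$. With (6.5), these bounds give
$$\|\mathsf P\{Te^{i\kappa\beta_2}(e^{i\kappa\mathcal E}-1)\}\|=o_P(1)+O_P\bigl(b^{3/2}(mm_1)^{-1/2}n^{-3\epsilon}\bigr)=o_P(1).$$

Thus the projected data are within $o(1)$ of the projection of the model with drift $e^{-i\kappa\beta(0)}Te^{i\kappa\beta_2}$. This holds uniformly in $H$, the bits and the phases, and the approximating law does not involve $H$.

After averaging over the phases, Step 3 replaces that law by the projection of $V^*$. By (6.6), adding fresh noise at the remaining frequencies recovers $V^*$, and hence $V_{e^\eta\rho}$, up to $o(1)$. Let $\delta_n$ apply the Bayes rule of Step 2 to the result.

The prior average of $\sup_HR(\delta_n,g,H)$ tends to zero. The prior average of $R(\gamma,g)$ tends to one uniformly in $\gamma$. Therefore $D_n\to1$. □

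REMARK 6.1. For $s>1/2$, Theorems 5.1 and 6.1 settle every $\alpha$ except the critical value $\alpha_*(s)$. The critical case is left open, as is the region where $\alpha\le1/2$ and $s\le1/2$. The proofs use a single covariate and Gaussian errors.
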